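# Honest Shortest-Path Certificates on the Gaussian Layered Graph: Sharp Slack in Two Regimes

Claude

*Autonomous unpublished manuscript*

Theorem–proof sequel to Section 7 (T5) of K. Attri, *CERT-FLOW: Theory — Coverage Certificates and the Certifiability Threshold* (2026)

## 1 Setting

We use the instance of Attri's T5. Layer $V_0$ is a single start vertex, layers $V_1,\dots,V_L$ have $w\ge2$ vertices each, and the $i$-th edge layer is $E_i=V_{i-1}\times V_i$. A *route* is any of the $w^L$ paths from the start to $V_L$, and OPT is the least route cost. Each edge is read once: the reading $Y_e$ is the cost $c_e$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma$ known. The *reference prior* makes the costs iid $\mathcal N(\mu,\sigma^2)$. Fix $\alpha\in(0,1/4)$ and put

$$\tau=\sqrt{2\ln w},\qquad a=1+\frac{\ln L}{\ln w}.$$

**What T5 leaves open.** T5 places every valid lower bound $\Omega(\sigma L\tau)$ below the shortest path for the posterior-mean costs. Per-edge Bonferroni has slack of order $\sigma L\tau\sqrt a$, which leaves a factor $\sqrt a$ between the two.

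However, T5 does not measure distance from OPT: even the oracle $\mathrm{LB}=\mathrm{OPT}$ satisfies its conclusion. Its coverage requirement is also averaged over the prior, and the data-free interval $\mathbb E\,\mathrm{OPT}\pm\sigma\sqrt{L/\alpha}$ meets it. To ask how narrow a certificate can be, we therefore require coverage at every cost vector, as Attri's Corollary 1 does.

**Definition 1 (honest bounds and their slack).** *A statistic* LB *is* honest *if $\mathrm{LB}\le\mathrm{OPT}$ with probability at least $1-\alpha$ for every fixed real cost vector. Honest* UB *is defined symmetrically. With expectations over the reference prior and the noise,*

$$\Gamma_{\rm LB}=\inf_{\rm honest\ LB}\mathbb E(\mathrm{OPT}-\mathrm{LB})_+,\qquad \Gamma_{\rm UB}=\inf_{\rm honest\ UB}\mathbb E(\mathrm{UB}-\mathrm{OPT})_+ .$$

**Results.**

- **S1.** For large $w$ and $L$ with $\ln L\le c_0(\ln w)^2/\ln\ln w$, we have $\Gamma_{\rm LB}\asymp\sigma L\tau/a$. The optimal slack is a factor $a$ *below* the scale in T5, and Bonferroni loses $a^{3/2}$.
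- **S2.** For $w\to\infty$ and $L\ge w^{24}$, we have $\Gamma_{\rm UB}\le\sigma L\tau^{-1+o(1)}$. Together with S1, this proves that the lower side is harder than the upper side by an unbounded factor when $L$ is polynomial in $w$.
- **S3.** For fixed $w\ge2$ and $L\to\infty$, both slacks are $\Theta_w(\sigma L/\ln L)$. In T5's own limit, honest slack is sublinear, but a $\sqrt L$ margin is impossible on either side.
- **S4.** For large $w$ and $L$ with $L\le\exp(w^{1/4})$, the optimal slack at the *worst* cost vector is $\Theta(\sigma L\tau)$ on both sides.

**Remark 1 (earlier work).** Minimizing length under a prior while keeping coverage everywhere goes back to Pratt (JASA, 1961). We use the general method of Lepski, Nemirovski and Spokoiny (PTRF, 1999) and Cai and Low (Ann. Statist., 2011): estimate a smooth surrogate without bias, and prove impossibility with two indistinguishable priors. The closest rate we know is Cai and Low's. It amounts to worst-case error $\Theta(\sigma L/\sqrt{\ln L})$ for a chain of $L$ separate two-edge choices. Here OPT does not split over layers, the width may grow, and S1–S3 measure slack under the reference prior.

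Arias-Castro, Candès, Helgason and Zeitouni (Ann. Statist., 2008) study the detection of a path with raised means. Our hidden route is instead obtained by conditioning, in the spirit of quiet planting (Krzakala and Zdeborová, PRL, 2009). Related recent work treats inference on linear-program values (Budanova and Mbakop, arXiv:2610.25453) and certificates for learned shortest paths (Matsypura, Pan and Wang, arXiv:2601.03629). We know of no earlier statement of S1–S4.

**Normalization.** Give edge $e$ the *weight* $\theta_e=(\mu-c_e)/\sigma$, and set $X_e=(\mu-Y_e)/\sigma=\theta_e+Z_e$. Throughout, $Z$ is standard Gaussian with density $\varphi$. Then

$$\mathrm{OPT}=L\mu-\sigma f(\theta),\qquad f(\theta)=\max_P\theta(P),\qquad \theta(P)=\sum_{e\in P}\theta_e .$$

A lower bound on OPT is an upper bound on $f$. The reference prior becomes the standard Gaussian law $\gamma$. The symbol $\mathbb E_\theta$ averages over the noise only, and $\mathbb E$ also averages over $\theta\sim\gamma$. Positive constants $c,C$ may change between lines. They, and all size thresholds, may depend on $\alpha$.

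## 2 Two reductions

We use the Gaussian Poincaré inequality: a $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$. Note that $f$ is $\sqrt L$-Lipschitz. We also use $x_+\le e^{tx}/(et)$ for $t>0$.

Let $m_j\ge0$ be the mean of the maximum of $j$ independent standard Gaussians. It is classical that $m_j=\sqrt{2\ln j}-O(\ln\ln j/\sqrt{\ln j})$. Discarding the terms $j<w/\tau^2$ gives, for large $w$,

$$m_w\ \ge\ \frac1w\sum_{j\le w}m_j\ \ge\ \tau-\delta,\qquad \delta:=\frac{C_1\ln\tau}{\tau}. \tag{1}$$

The greedy route and the Gaussian maximal inequalities over $w^L$ routes give

$$Lm_w\le\mathbb Ef\le L\tau,\qquad \mathbb P(f>L\tau+x)\le e^{-\tau x}\quad(x\ge0). \tag{2}$$

**Lemma 1 (one-sided bias suffices).** *Let $T=T(X)$ satisfy $\mathrm{Var}_\theta T\le v^2$ for all $\theta$. If $\mathbb E_\theta T\ge f(\theta)$ for all $\theta$, then $\mathrm{LB}=L\mu-\sigma(T+v/\sqrt\alpha)$ is honest. If $\mathbb E_\theta T\le f(\theta)$ for all $\theta$, then $\mathrm{UB}=L\mu-\sigma(T-v/\sqrt\alpha)$ is honest. In either case the expected slack at $\theta$ is at most $\sigma(|\mathbb E_\theta T-f(\theta)|+Cv)$.*

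*Proof.* Coverage is Chebyshev's inequality. The slack bound follows from $\mathbb E_\theta|T-\mathbb E_\theta T|\le v$. □

Convexity and subadditivity give $f(\theta)\le\mathbb E_\theta f(X)\le f(\theta)+L\tau$. The first inequality is the familiar optimism of a sample optimum (Mak, Morton and Wood, Oper. Res. Lett., 1999). Lemma 1, applied to $f(X)$ and $f(X)-L\tau$, gives honest bounds on both sides with

$$\text{expected slack at most } C\sigma L\tau\text{ at every cost vector.} \tag{3}$$

**Lemma 2 (two priors).** *Let $\nu_0,\nu_1$ be laws of $\theta$ whose induced laws of $X$ are within total variation $1/12$. Suppose $\nu_0(f>t)\le1/12$ and $\nu_1(f<t+\Delta)\le1/12$. Then every honest* LB *has $\mathrm{OPT}-\mathrm{LB}\ge\sigma\Delta$ with probability at least $1/2$ under $\nu_0$. Every honest* UB *has $\mathrm{UB}-\mathrm{OPT}\ge\sigma\Delta$ with probability at least $1/2$ under $\nu_1$.*

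*Proof.* Put $U=(L\mu-\mathrm{LB})/\sigma$. Honesty gives $U\ge f$ with probability at least $3/4$ under any prior. So $U\ge t+\Delta$ with probability at least $3/4-1/12$ under $\nu_1$, and at least $3/4-2/12$ under $\nu_0$. Removing the event $f>t$ leaves probability $1/2$. The other side is symmetric. □

## 3 The lower side on wide graphs (S1)

The heaviest edge of a complete layer weighs about $\sqrt2\,\tau$, whereas an optimal route averages about $\tau$ per edge. We will link such heavy edges through corridors of matchings without visibly changing the readings. The first step shows that each matching erases a polynomial factor of the observer's knowledge about where a corridor leads.

**Lemma 3 (greedy matchings are hard to follow).** *Let $\theta$ be a $w\times w$ standard Gaussian matrix, observed as $X=\theta+Z$. Take the rows in an independent uniformly random order and match each to its heaviest unused column. Call the resulting permutation $\pi$, and put $A_{uv}=\mathbb P(\pi(u)=v\mid X)$. For large $w$:*

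*(i) $\theta_{u\pi(u)}$ has mean at least $\tau-\delta$ and variance at most $C\tau^2$. The column $\pi(u)$ is uniform and independent of it.*

*(ii) $A$ is doubly stochastic, and $\mathbb E\|pA\|_2^2\le w^{-1/15}\|p\|_2^2$ for every fixed row vector $p$ with zero sum.*

*Proof.* (i) The matched weight is the maximum of $j$ fresh Gaussians, with $j$ uniform on $\{1,\dots,w\}$. This gives the variance bound and, by (1), the mean. Relabelling the columns gives the last claim.

(ii) $A$ is an average of permutation matrices. By row symmetry, $\mathbb EAA^\top$ has a common diagonal entry $\kappa$ and a common off-diagonal entry $\kappa'\ge0$. Hence

$$\mathbb E\|pA\|_2^2=(\kappa-\kappa')\|p\|_2^2\le\kappa\|p\|_2^2 .$$

Let $(\theta',\pi')$ be a conditionally independent copy of $(\theta,\pi)$ given $X$. Then $\kappa=\mathbb P(\pi(1)=\pi'(1))$. If this event occurs, either one of the two matched weights is below $0.9\tau$, or $\theta_{1v}+\theta'_{1v}\ge1.8\tau$ for some $v$.

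For large $w$, $q:=\mathbb P(Z\ge0.9\tau)\ge w^{-0.82}$. So a matched weight is below $0.9\tau$ with probability $w^{-1}\sum_{j\le w}(1-q)^j\le w^{-0.18}$. Given $X$, each weight is $\mathcal N(X_e/2,1/2)$, so unconditionally $\theta_e+\theta'_e\sim\mathcal N(0,3)$. It exceeds $1.8\tau$ with probability at most $w^{-1.08}$. Therefore $\kappa\le2w^{-0.18}+w^{-0.08}\le w^{-1/15}$. □

The matching certificate needs an estimable substitute for $(x-s)_+$. Define

$$G_s(x)=\exp\big(s(x-s)-(x-s)^2/4\big)=e^{s^2-(x-3s)^2/4}.$$

A Gaussian integral shows that, for every complex $z$,

$$\mathbb E\,\sqrt2\,e^{-(x+Z-z)^2/2}=e^{-(x-z)^2/4}. \tag{4}$$

**Lemma 4 (excess estimator).** *For $s\ge2$ let*

$$H_s(y)=\frac{\sqrt2}{s}\,e^{s^2-(y-3s)^2/2}+2\,(y-3s/2)_+ .$$

*For every real $x$, the variable $H_s(x+Z)$ has mean at least $(x-s)_+$ and standard deviation at most $2e^{s^2}$. Moreover $\mathbb EH_s(\sqrt2Z)\le(2/s)e^{-s^2/2}$.*

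*Proof.* Put $u=x-s$. By (4) and Jensen's inequality the mean is at least $G_s(x)/s+2(u-s/2)_+$. For $0\le u\le s$ the first term is at least $e^{3su/4}/s\ge u$. For $u\ge s$ the second term is at least $u$.

The first summand of $H_s$ lies in $[0,e^{s^2}]$ and the second is 2-Lipschitz. This bounds the standard deviation.

At $\sqrt2Z$, the first summand has mean $\mathbb EG_s(Z)/s\le\mathbb Ee^{s(Z-s)}/s=e^{-s^2/2}/s$. The second has mean at most $\frac{2}{es}e^{s^2-3s^2/2}$. □

**Theorem 1 (S1: sharp lower-side slack).** *There are constants $c_0,w_0,L_0$ such that, whenever $w\ge w_0$, $L\ge L_0$ and $\ln L\le c_0(\ln w)^2/\ln\ln w$,*

$$c\,\frac{\sigma L\sqrt{\ln w}}{1+\ln L/\ln w}\ \le\ \Gamma_{\rm LB}\ \le\ C\,\frac{\sigma L\sqrt{\ln w}}{1+\ln L/\ln w}.$$

*Every honest* LB *has slack at least the left side with probability at least $1/2$ under the reference prior.*

*Proof.* *The hidden route.* Let $b=\lceil15(a+2)\rceil$ and $n=\lfloor(L-1)/(b+1)\rfloor$. Since $b\le C\ln L$, we have $n\ge L/(2b)$ for $L\ge L_0$. For small $c_0$ and large $w_0$, we also have $\delta\le\tau/(20b)$.

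Call the layers $E_{1+j(b+1)}$, $0\le j\le n$, *anchors*. Let $(t_j,u_j)$ be the heaviest edge of anchor $j$. In every other layer, independently form the matching of Lemma 3. Let $\Pi_j$ be the composition of the $b$ matchings between anchors $j-1$ and $j$. Define

$$\mathcal A=\{\Pi_j(u_{j-1})=t_j\text{ for }j=1,\dots,n\},$$

and let $\nu$ be the law of $\theta\sim\gamma$ conditioned on $\mathcal A$. The conditioning does not involve the noise.

*Its weight.* Take the heaviest edge of each anchor, and follow the matchings from its head until the next anchor or the end of the graph. This selects one edge per layer. Before conditioning, their $L$ weights are independent. By Lemma 3(i), $\mathcal A$ has probability $w^{-n}$ given the anchors and these weights. So conditioning leaves their joint law unchanged, and on $\mathcal A$ the edges form a route.

Put $\Delta=L\tau/(20b)$. Since $m_{w^2}\ge1.4\tau$, the route's weight has mean at least

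$$L(\tau-\delta)+0.4\,\tau n\ \ge\ L\tau+3\Delta,$$

and variance at most $CL\tau^2$. Thus $\nu(f<L\tau+2\Delta)\le Cb^2/L$. By (2), $\gamma(f>L\tau+\Delta)\le e^{-\tau\Delta}$. Both are at most $1/12$ for $L\ge L_0$.

*Its invisibility.* Give the observer all anchor weights in addition to $X$. Under $\gamma$, the matchings are conditionally independent given these data. Let $A_{j,1},\dots,A_{j,b}$ be their posterior matrices in corridor $j$. By Bayes' rule, the likelihood ratio of the data under $\nu$ against $\gamma$ is

$$\prod_{j=1}^n w\,(A_{j,1}\cdots A_{j,b})_{u_{j-1},t_j}.$$

Given the anchors, the factors are independent with mean 1. Let $p$ be the indicator vector of $u_{j-1}$ minus the uniform probability vector. Doubly stochastic matrices fix the uniform vector and preserve zero sums. Hence factor $j$ minus 1 equals $w(pA_{j,1}\cdots A_{j,b})_{t_j}$. Applying Lemma 3(ii) $b$ times bounds its variance by $w^{2-b/15}\le1/(wL)$.

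The $\chi^2$ divergence is therefore at most $e^{1/w}-1$, and the total variation is at most $w^{-1/2}$. Lemma 2 with $(\nu_0,\nu_1)=(\gamma,\nu)$ proves the lower bound, because $b\asymp a$.

*The certificate.* If $L<w^{24}$, then $a<25$ and (3) suffices. Otherwise redefine

$$b=\Big\lfloor\frac{\ln L}{12\ln w}\Big\rfloor-1\ge1,\qquad s=\tau\sqrt{b+1}.$$

Then $b\asymp a$ and $e^{s^2/2}=w^{b+1}\le L^{1/12}$. Split the layers into blocks of $b$ consecutive layers, with fewer than $b$ left over. For block $j$ put

$$T_j=\sqrt b\,\Big(s+\sum_P H_s\big(X(P)/\sqrt b\big)\Big),$$

where $P$ ranges over the at most $w^{b+1}$ paths crossing the block. Each $X(P)/\sqrt b$ equals $\theta(P)/\sqrt b$ plus a standard Gaussian. Lemma 4 and the triangle inequality for standard deviations give

$$\mathbb E_\theta T_j\ge\max_P\theta(P),\qquad \mathbb ET_j\le\sqrt b\,(s+2/s)\le(b+1)\tau,\qquad \mathrm{Var}_\theta T_j\le4bL^{1/2}.$$

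For each leftover layer use $\max_{e\in E_i}X_e$. Its mean is at least $\max_{e\in E_i}\theta_e$, its prior mean is at most $2\tau$, and its variance is at most 1.

Let $T$ be the sum of all these statistics, which are independent given $\theta$. Then $\mathbb E_\theta T\ge f(\theta)$ and $\mathrm{Var}_\theta T\le5L^{3/2}$ for every $\theta$. By (1) and (2),

$$\mathbb E(T-f)\le L\tau/b+b\tau+L\delta .$$

In the stated range, this and $L^{3/4}$ are both $O(L\tau/b)$. Apply Lemma 1. □

**Remark 2 (one length scale).** Both halves of the proof use stretches of order $a$ layers. The readings suffice to audit all paths of that length, using at most $L^{13/12}$ evaluations of $H_s$. They do not suffice to follow a corridor that is longer by a constant factor. Each junction between stretches costs order $\sigma\tau$.

## 4 The upper side is cheaper (S2)

An upper bound on OPT need only certify that a good route exists. It does not have to locate one. We show that nearly balanced degrees in the graph of heavy edges force long heavy paths, and that this balance can be estimated.

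**Theorem 2 (S2: upper-side slack).** *Fix $\beta\in(0,1)$. For $w\ge w_0(\beta)$ and all $L\ge w^{24}$,*

$$\Gamma_{\rm UB}\le C\sigma L\,\tau^{\beta-1}.$$

*Proof.* *An estimable edge score.* Put $\omega=\tau^{\beta-1}$ and $s=\tau-2\omega$. Fix a nonzero smooth $\psi_0:\mathbb R\to[0,1]$ supported in $[0,1]$, and let $\psi(x)=\psi_0((x-s)/\omega)$. Let $\tilde\psi$ be the Fourier truncation of $\psi$ to frequencies $|\xi|\le\tau$. Since $\tau\omega=\tau^\beta$ and $\widehat{\psi_0}$ decays faster than any power, $\|\psi-\tilde\psi\|_\infty\le\tau^{-8}$ for large $w$. Define

$$g=G_s\psi,\qquad g^\pm=G_s(\tilde\psi\pm\tau^{-8}).$$

Then $g^-\le g\le g^+$ and $0\le g\le e^{s\omega}$, and $g$ vanishes below $s$.

By (4) with $z=3s+2i\xi$, the function $G_s(x)e^{i\xi x}$ has an unbiased estimator from $x+Z$ of modulus at most $\sqrt2e^{s^2+\xi^2}$. Integrate over $|\xi|\le\tau$, using $\|\widehat\psi\|_1=\|\widehat{\psi_0}\|_1$, and take real parts. This gives unbiased estimators of $g^\pm$ bounded by $Ce^{2\tau^2}=Cw^4$.

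Put $\lambda=w\,\mathbb Eg(Z)$. Since $(\varphi G_s)(s+u)=\varphi(s)e^{-3u^2/4}$, we have $\mathbb Eg(Z)\asymp\omega\varphi(s)$ and $\mathbb EG_s(Z)\asymp\varphi(s)$. In particular $\lambda\ge c\,\omega e^{2s\omega}$. As $s\omega\ge\tau^\beta-2$, for large $w$ we get

$$\lambda\ge1,\qquad e^{s\omega}/\lambda\le\tau^{-7},\qquad w\,\mathbb E(g^+-g^-)(Z)\le C\tau^{-7}\lambda. \tag{5}$$

*Degrees.* A *star* is the set of $w$ edges leaving one vertex, or entering one vertex, in a layer $E_i$ with $i\ge2$. Write $g_e=g(\theta_e)$, and let $N_\star=\lambda^{-1}\sum_{e\in\star}g_e$. With all sums over the star,

$$(N_\star-1)^2\le Q_\star:=\lambda^{-2}\sum_{e\ne e'}g^+_eg^+_{e'}+\lambda^{-2}e^{s\omega}\sum_e g^+_e-2\lambda^{-1}\sum_e g^-_e+1 .$$

By (5), $\mathbb EQ_\star\le C\tau^{-7}$. Distinct edges have independent noise, so substituting the estimators of $g^\pm$ gives an unbiased estimator of $Q_\star$ bounded by $Cw^{10}$.

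*Balance forces a crossing.* Let $b=\lceil\tau^2\rceil$ and split the layers into blocks of $b$, with fewer than $b$ left over. The first layer of each block is a *connector* and the rest form a *corridor*. Call an edge *good* if $\theta_e\ge s$. Call a corridor *blocked* if no path of good edges crosses it.

Let $R_i\subseteq V_i$ be the set reachable by good edges from the corridor's first vertex layer. All $g$-mass leaving $R_{i-1}$ enters $R_i$. Hence

$$|R_{i-1}|-|R_i|\le\sum_{\star\subseteq E_i}|N_\star-1| .$$

In a blocked corridor the left sides sum to $w$. A corridor has at most $2bw$ stars, so Cauchy–Schwarz gives

$$\mathbf 1\{\text{blocked}\}\le\frac{2b}{w}\sum_{\star\text{ in the corridor}}Q_\star .$$

Choose a good path through each unblocked corridor and complete these paths to a route, which the connectors allow. Every remaining edge has $\theta_e\ge s-3\tau-(-\theta_e-2\tau)_+$. Therefore, for every $\theta$,

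$$f(\theta)\ \ge\ Ls-3\tau\Big(\frac Lb+b\Big)-\frac{6\tau b^2}{w}\sum_\star Q_\star-\sum_e(-\theta_e-2\tau)_+ . \tag{6}$$

*The certificate.* Obtain $T$ from the right side of (6) by substituting the estimators of $Q_\star$ and replacing $\theta_e$ by $X_e$ in the last sum. Jensen's inequality gives $\mathbb E_\theta T\le f(\theta)$.

There are at most $2Lw$ stars, and $\mathbb E(-X_e-2\tau)_+\le e^{-\tau^2}/\tau=w^{-2}/\tau$. With (2),

$$\mathbb E(f-T)\le2\omega L+CL/\tau+C\tau^3\le C\omega L .$$

Given $\theta$, the layers contribute independent terms to $T$, each with standard deviation at most $C\tau^5w^{10}\le w^{11}$. So Lemma 1 applies with $v=\sqrt L\,w^{11}\le L/w$. □

**Corollary 1 (optimal width and asymmetry).** *Fix $\beta\in(0,1)$, and let $w$ and $L$ be large with $\ln L\le(\ln w)^{2-\beta}$. Among intervals covering* OPT *with probability at least $1-\alpha$ at every cost vector, the least expected width under the reference prior is $\Theta(\sigma L\tau/a)$. If also $L\ge w^{24}$, then $\Gamma_{\rm LB}\ge c\,\tau^\beta\,\Gamma_{\rm UB}$.*

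*Proof.* In this range $\tau/a\ge c\,\tau^{2\beta-1}$, so the last claim follows from Theorems 1 and 2. For an interval, combine those theorems at level $\alpha/2$, using (3) for the upper endpoint when $L<w^{24}$.

Conversely, both endpoints of a covering interval are honest. With probability at least $1/2-\alpha$, the lower endpoint has the slack in Theorem 1 and the upper endpoint is at least OPT. □

## 5 Fixed width: slack $L/\ln L$ (S3)

In this section all constants may depend on $w$. A function on $\mathbb R^N$ has *band* $R$ if its distributional Fourier transform is supported in $[-R,R]^N$. Bands add under multiplication of bounded functions. The next lemma is the usual deconvolution-kernel construction (Stefanski and Carroll, Statistics, 1990).

**Lemma 5 (deconvolution).** *If $F:\mathbb R^N\to\mathbb R$ is $\Lambda$-Lipschitz with band $R\ge1$, then $F(\theta)$ has an unbiased estimator from $\theta+Z$ with variance at most $\Lambda^2e^{CNR^2}$.*

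*Proof.* Take a smooth even $\zeta$ that equals 1 on $[-3/2,3/2]$ and is supported in $[-2,2]$. Define $k$ by $\widehat k(\xi)=e^{\xi^2/2}\zeta(\xi/R)$. Then $\|k\|_1\le C(\|\widehat k\|_2+\|\widehat k'\|_2)\le e^{CR^2}$. The function $F*k^{\otimes N}$ is $\Lambda\|k\|_1^N$-Lipschitz, and its Gaussian convolution is $F$. Apply the Poincaré inequality. □

Let $K$ have iid coordinates with density proportional to $(\sin(x/6)/x)^6$. This density has band 1, and $\mathbb E\|K\|_\infty^q\le CN$ for $1\le q\le4$. For Lipschitz $F$, the function $S_hF(\theta)=\mathbb E_KF(\theta+hK)$ has band $1/h$. If $F$ is convex, Jensen's inequality and convexity in $h$ give

$$0\le S_hF-F\le S_{2h}F-S_hF. \tag{7}$$

The smoothing error is thus bounded by a function that can itself be estimated.

For the impossibility half, let $\gamma_{h,z}$ be the law on $z+h\mathbb Z$ with masses proportional to $\varphi$. Its second moment is bounded uniformly for $h\le1$. Part (i) below is the standard smoothing property of lattice Gaussians (see Regev, JACM, 2009).

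**Lemma 6 (a kink detects the lattice).** *(i) For $h\le1$ and all $z$, the law $\gamma_{h,z}*\mathcal N(0,1)$ is within total variation $Ce^{-\pi^2/h^2}$ of $\mathcal N(0,2)$.*

*(ii) Let $g$ be convex and 1-Lipschitz, with a slope jump of at least $p>0$ at some $x^*\in[-3,3]$. For $h\le h_0(p)$, the quantity $\int g\,d\gamma_{h,z}-\mathbb Eg(Z)$ is at least $c_ph^2$ for some $z$ and at most $-c_ph^2$ for another.*

*Proof.* Write $\varphi_v$ for the $\mathcal N(0,v)$ density. Poisson summation gives $h\sum_j\varphi_v(z+jh)=1+O(e^{-2\pi^2v/h^2})$ uniformly in $z$, for $v\in\{1/2,1\}$. Part (i) follows from $\varphi(x)\varphi(y-x)=\varphi_2(y)\varphi_{1/2}(x-y/2)$.

For (ii), assume $g(0)=0$ and put $\Psi(z)=h\sum_j(g\varphi)(z+jh)$. This function has period $h$ and mean $\bar\Psi=\mathbb Eg(Z)$. It differs from $\int g\,d\gamma_{h,z}$ by $O(e^{-2\pi^2/h^2})$.

Since $(g\varphi)''=g''\varphi+2g'\varphi'+g\varphi''$, the measure $\Psi''+C\,dz$ is nonnegative. It has an atom of mass at least $J=hp\varphi(3)$ at $x^*$. Nonnegativity and periodicity imply $|\Psi'|\le Ch$. At $t=J/(2C)$, the atom gives

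$$\Psi(x^*+t)+\Psi(x^*-t)-2\Psi(x^*)\ge Jt-Ct^2=J^2/(4C).$$

So $|\Psi-\bar\Psi|\ge c_ph^2$ at some point. By the Lipschitz bound, the same holds, with a smaller constant, on a fraction $c_p$ of the period. The positive and negative parts of $\Psi-\bar\Psi$ have equal integrals, so both signs occur at order $h^2$. □

**Theorem 3 (S3: sharp slack at fixed width).** *For every $w\ge2$ and $L\ge L_0(w)$, both $\Gamma_{\rm LB}$ and $\Gamma_{\rm UB}$ lie between $c_w\sigma L/\ln L$ and $C_w\sigma L/\ln L$.*

*Proof.* Write $M_j=\max_{e\in E_j}|\theta_e|$.

*Step 1: two perturbed priors.* Let $h=(\ln L)^{-1/2}$ and $n=\lfloor(L-1)/2\rfloor$. We define priors $\nu_\pm$ by generating the pairs of layers $(E_{2k-1},E_{2k})$ in the order $k=1,\dots,n$. In pair $k$, first draw independent standard Gaussian weights for all edges except one fixed edge $e=(u,v)\in E_{2k}$.

Let $g(x)$ be the mean of $f$ when the weights drawn so far are fixed, $\theta_e=x$, and all later layers are standard Gaussian. This function is convex, nondecreasing and 1-Lipschitz. Call the pair *tame* if its weights drawn so far lie in $[-1,1]$. This has probability at least $c$, independently of earlier pairs.

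Suppose the pair is tame, and let $d(\cdot)$ be the heaviest path weight from the start. The values of $d$ on $V_{2k-1}$ differ by at most 2. Hence $d(v)=d(u)+\max(x,x^*)$, where

$$x^*=\max_{u'\ne u}\big(d(u')+\theta_{u'v}\big)-d(u)\in[-3,3].$$

Also $d(v)\ge d(v')-4$ for every $v'\in V_{2k}$. With some probability $p=p(w)>0$, every edge of $E_{2k+1}$ leaving $v$ outweighs every edge of that layer not leaving $v$ by more than 4. On that event all optimal routes visit $v$. So $g$ is constant to the left of $x^*$ and has slope at least $p$ to its right.

For a tame pair, draw $\theta_e$ from $\gamma_{h,z}$. Here $z$ is the least point of $[0,h]$ maximizing $\int g\,d\gamma_{h,z}$ for $\nu_+$, or minimizing it for $\nu_-$. For other pairs draw $\theta_e$ standard Gaussian. The last one or two layers are standard Gaussian.

*Step 2: impossibility.* Let $\Phi_k$ be the mean of $f$ with the first $2k$ layers fixed and the rest standard Gaussian. Thus $\Phi_0=\mathbb Ef$; put $\Phi_{n+1}=f$. Under $\nu_\pm$, Lemma 6(ii) shows that $\pm(\Phi_k-\Phi_{k-1})$ has conditional mean at least $ch^2$ given the earlier pairs, for $k\le n$. The last increment has conditional mean zero.

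Each increment is bounded in absolute value by $C$ plus the $M_j$ of its layers. So the martingale part of their sum has variance $O(L)$. Consequently $\pm(f-\mathbb Ef)\ge cL/\ln L$ with $\nu_\pm$-probability tending to 1. Under $\gamma$, the variance of $f$ is at most $L$.

Now compare the two hybrid priors that use the lattice rule in only the first $k-1$ pairs and in only the first $k$ pairs. Condition on all weights drawn before the special edge $e$ of pair $k$. In both hybrids $X_e$ is then independent of the other readings, and those readings have the same joint law. By Lemma 6(i), the two laws of $X$ are within $CL^{-\pi^2}$. Summing over $k$ gives total variation $o(1)$. Lemma 2, applied to $(\gamma,\nu_+)$ and to $(\nu_-,\gamma)$, proves both lower bounds.

*Step 3: a local expansion of $f$.* For an interval $I$ of layers, let $F_I$ be the heaviest weight of a path crossing exactly those layers, with $F_\emptyset=0$. Put

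$$B_{[i,j]}=F_{[i,j]}-F_{[i,j-1]},\qquad D_{[i,j]}=B_{[i,j]}-B_{[i+1,j]}.$$

Then $|B_{[i,j]}|\le M_j$. For any $r\ge1$, telescoping gives

$$f=\sum_{1\le|I|\le r}D_I+\sum_{j>r}\big(B_{[1,j]}-B_{[j-r+1,j]}\big). \tag{8}$$

We use regeneration, a standard device in last-passage percolation. On three consecutive complete layers, let $\theta^*$ equal 12 on one fixed middle edge and 0 elsewhere. Call the triple a *bottleneck* if $\|\theta-\theta^*\|_\infty<2$ there.

A crossing of a bottleneck that avoids the special edge weighs less than 6. Rerouting it through that edge, with the same endpoints, gives more than 6. So every optimal path across the triple uses the special edge. If the triple ends before layer $j$, then $B_{[i,j]}$ is the same for all $i$ up to the triple's first layer.

It follows that $D_{[i,j]}=0$ if the interior $[i+1,j-1]$ contains a bottleneck. Likewise, the $j$-th remainder in (8) vanishes if the interior of $[j-r,j]$ contains one.

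*Step 4: an estimable envelope.* On a triple, let $\chi_0=\min(1,\|\theta-\theta^*\|_\infty)$ and $\chi=S_t\chi_0+t\,\mathbb E\|K\|_\infty$. Then $\chi_0\le\chi\le\chi_0+Ct$. Fix $t>0$ small enough that $\varrho:=\mathbb E\chi<1$. The function $\chi$ is bounded and Lipschitz, with constant band.

Let $\chi_I$ be the product of $\chi$ over a fixed largest family of disjoint triples in the interior of $I$. An empty product is 1. If $\chi_I(\theta)<1$, then one of these triples is a bottleneck throughout the unit sup-norm ball around $\theta$.

Take $r=\lceil C_2\ln\ln L\rceil$, with $C_2$ chosen so that $\varrho^{r/3}\le(\ln L)^{-2}$. For $|I|=\ell\le r$, now use the smoothing scale $h=(C_3\ell/\ln L)^{1/2}$, where $C_3$ is chosen in Step 6.

Let $U_I$ be the sum of the four functions $F$ occurring in $D_I$, all taken with a plus sign. It is convex and $4\ell$-Lipschitz in the sup norm. By (7),

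$$|D_I-S_hD_I|\le\mathcal E_I:=S_{2h}U_I-S_hU_I .$$

Where $\chi_I<1$, the function $D_I$ vanishes on a unit ball. There $|D_I-S_hD_I|\le4\ell\,\mathbb E\|hK\|_\infty^4\le C\ell^2h^4$. The $j$-th remainder in (8) has absolute value at most $2M_j\mathbf 1\{\chi_{[j-r,j]}\ge1\}$. Therefore $|f-q|\le\mathrm{err}$ everywhere, where $q=\sum_{|I|\le r}S_hD_I$ and

$$\mathrm{err}=\sum_{|I|\le r}\big(\chi_I\mathcal E_I+C\ell^2h^4\big)+2\sum_{j>r}\Big((\ln L)\,\chi_{[j-r,j]}+S_1\big[(M_j-\ln L)_+\big]\Big).$$

*Step 5: its prior mean.* Let $\phi$ be $\chi_I$ times the standard Gaussian density on the edges of $I$. Its product form gives $\|\partial_e\phi\|_1\le C\varrho^{\ell/3}$ for each edge $e$. Put $z=2hK$. Use $\mathcal E_I\le S_{2h}U_I-U_I$, the symmetry of $z$, and a change of variables:

$$\begin{aligned}\mathbb E[\chi_I\mathcal E_I]&\le\tfrac12\,\mathbb E_K\!\int\big(\phi(\theta)-\phi(\theta+z)\big)\big(U_I(\theta+z)-U_I(\theta)\big)\,d\theta\\&\le2\ell\;\mathbb E\|z\|_\infty^2\sum_e\|\partial_e\phi\|_1\ \le\ C\ell^3h^2\varrho^{\ell/3}.\end{aligned}$$

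There are at most $L$ intervals of each length, and $\sum_\ell\ell^4\varrho^{\ell/3}<\infty$. So these terms total $O(L/\ln L)$. The terms $C\ell^2h^4$ total $O(Lr^5/(\ln L)^2)$. Each summand indexed by $j$ has mean $O(1/\ln L)$, by the choice of $r$ and the inequality $(x-\ln L)_+\le x^2/\ln L$. Hence $\mathbb E\,\mathrm{err}\le CL/\ln L$.

*Step 6: estimation.* Each of the $O(Lr)$ summands of $q\pm\mathrm{err}$ depends on at most $r+1$ consecutive layers. Each is $(\ln L)^C$-Lipschitz, since $\mathcal E_I$ is bounded and Lipschitz with constant $C\ell^2$, and $\chi_I$ is bounded and Lipschitz with constant $C^{|I|}$.

For large $L$, a summand indexed by $I$ has band at most $2/h$ in at most $\ell w^2$ variables. Choose $C_3$ so that the factor $e^{CNR^2}$ in Lemma 5 is at most $L^{1/2}$. A summand indexed by $j$ has constant band in $O(r)$ variables, so its factor is $(\ln L)^C$.

Add the unbiased estimators from Lemma 5. Each shares readings with only $O(r^2)$ others, so the sum has variance at most $L^{3/2}(\ln L)^C$ for every $\theta$. Finally, $q-\mathrm{err}\le f\le q+\mathrm{err}$, and each side is within $2\,\mathrm{err}$ of $f$. Lemma 1 gives both upper bounds. □

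## 6 The worst cost vector (S4)

The certificates above are valid at every cost vector, but their small slack was computed under the reference prior. On wide graphs that restriction is necessary. The proof below combines moment matching with the Markov-inequality argument of Nisan and Szegedy (Comput. Complexity, 1994) for the OR function.

**Theorem 4 (S4: worst-case slack).** *Let $w\ge w_0$ and $L_0\le L\le\exp(w^{1/4})$. Every honest* LB *and every honest* UB *has expected slack at least $c\,\sigma L\tau$ at some cost vector. This matches* (3).

*Proof.* Put $k=\lfloor w^{1/4}\rfloor$, $\Lambda=8k^2$ and $N=w^2$. No polynomial of degree at most $k$ is within $1/8$ of $e^{-\lambda}$ on $[0,\Lambda]$. Indeed, its derivative would somewhere have magnitude at least $1-e^{-1}-1/4>0.38$, while Markov's inequality bounds it by $(2k^2/\Lambda)(9/8)<0.29$. By Hahn–Banach duality, there are probability measures $\rho_0,\rho_1$ on $[0,\Lambda]$ with equal first $k$ moments and $\int e^{-\lambda}d(\rho_0-\rho_1)\ge1/4$.

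Define $\nu_i$ as follows. Independently in each even layer, draw $\lambda\sim\rho_i$ and give each edge weight $h=\tau/2$ independently with probability $\lambda/N$. All other weights are zero. The odd layers connect any choice of edges, so $f/h$ counts the even layers containing a nonzero weight. Since $(1-\lambda/N)^N=e^{-\lambda}+O(1/N)$, the mean of $f$ is larger under $\nu_1$ by at least $h\lfloor L/2\rfloor/5$. Its standard deviation is at most $h\sqrt L$ under either prior.

Relative to pure noise, the readings of one even layer have density

$$\int\prod_e\Big(1+\frac\lambda N\xi_e\Big)d\rho_i(\lambda),\qquad \xi_e=e^{hX_e-h^2/2}-1 .$$

Under pure noise the $\xi_e$ are independent and centered, with variance at most $\sqrt w$. Expand the product. Terms of degree at most $k$ agree for $i=0,1$, so by orthogonality the squared $L^2$ distance between the densities is at most

$$\sum_{j>k}N^jw^{j/2}(\Lambda/N)^{2j}\le\sum_{j>k}(64/\sqrt w)^j\le e^{-4w^{1/4}} .$$

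The total variation over all layers is at most $Le^{-2w^{1/4}}\le1/12$. Apply Lemma 2 with $\Delta=cL\tau$. A lower bound on average slack under a prior holds at some cost vector. □

## Honest accounting of assumptions and gaps

1. **Observation model.** All results concern T5's experiment: static costs, the complete layered graph, and one Gaussian reading per edge. They make no claim about adaptive re-observation, drift or other noise laws. The certificates need the true $\sigma$ for coverage. They use $\mu$ only for tuning, so a wrong $\mu$ affects slack but not coverage.

2. **Ranges not settled.** S1 stops at $\ln L=c_0(\ln w)^2/\ln\ln w$, where our bound $\delta$ on the per-layer loss of greedy matching becomes comparable to the gain from the anchors. S3 has constants depending on $w$. We do not determine the joint dependence on $(L,w)$ between these regimes. S2 has no matching lower bound for growing $w$.

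3. **Signs of costs.** T5's prior allows negative costs, so Definition 1 ranges over real vectors. Under every prior used here, each weight is uniformly sub-Gaussian or at most $\tau/2$. If $\mu/\sigma\ge C\sqrt{\ln(wL)}$, all costs are therefore positive with probability $1-o(1)$. The lower bounds on expected slack then hold even when coverage is required only for positive costs.

4. **Constants.** The thresholds $w_0,L_0$, the exponent 24 and the constant $C_w$ are large and not optimized. The theorems identify orders of growth. They do not show an improvement at the graph sizes in Attri's experiments.
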